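\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Alg}{\mathcal{A}_\mu}
\newcommand{\err}{\mathfrak{R}_n}
\newcommand{\Jinv}{J^{-1}_{\theta_0}}
\newcommand{\mypar}[1]{\smallskip\noindent\emph{#1}}

\title{Instance-Optimal Private Estimation from One Noisy Equation}
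\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of \citet{MSU22} that the parameter of a one-parameter exponential family can be estimated under differential privacy at the local minimax rate. Our estimator performs one noisy test and then solves one noisy equation, which asks that the average rank of the data under the model be one half. It needs no initial estimate and no clamping, and a single argument covers all privacy regimes. The proof uses only elementary inequalities, gives explicit constants, and needs weaker hypotheses than the original.
\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits how much an estimator may depend on any one observation, and the accuracy lost to this limit varies from one population to another. A worst-case error bound hides the variation. The \emph{local minimax rate} records it: at each distribution $P$, it is the error that remains unavoidable when the only alternative to $P$ is a single, least favourable distribution. An estimator is \emph{instance optimal} if it attains this rate, up to a constant, at every $P$ simultaneously.

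The main theorem of \citet[Theorems 4 and 5]{MSU22} concerns one-parameter exponential families. Under regularity conditions, the local minimax rate for estimating the natural parameter from $n$ samples with privacy parameter $\eps$ is of order
\[
\frac{1}{\sigma\min\{n\eps,\sqrt n\}},
\]
where $\sigma$ is the standard deviation of the population, and one $(\eps,\delta)$-private estimator attains it. There are no logarithmic factors in the rate and no prior bound on the parameter.

Their estimator has several stages. It finds the scale of the data using a private histogram, analysed by the Berry--Esseen theorem. It finds the range using a second histogram, and releases a clamped mean. It then refines this estimate on a fresh sample, in one of two ways depending on the size of $\eps\sqrt n$. The analysis for large $\eps$ relies on the characterisation of optimal private tests by \citet{CKMSU19}, which first has to be strengthened.

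We prove the theorem with none of these components. We give:
\begin{itemize}
\item One estimator for all $\eps\le1$, tuned only by $n$, $\eps$ and $\delta$. Its privacy follows from a change of variables and its accuracy from Chebyshev's inequality.
\item An error bound whose only regularity assumption is bounded kurtosis at the true parameter. Smoothness of the variance is used only for the matching lower bound.
\end{itemize}
The separate result of \citet{MSU22} on tail rates is not treated here.

\mypar{Testing and the Local Rate (Sections~\ref{sec:rates} and~\ref{sec:testing}).}
The local rate is determined by which pairs of distributions can be told apart privately. For exponential families there is no need to identify an optimal test. A noisy count already matches the standard lower bounds, in the low privacy regime as well as the high.

\mypar{Exponential Families (Section~\ref{sec:exp}).}
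Give a data point $x$ the score $\psi(x,\theta)=P_\theta(Y>x)-P_\theta(Y<x)$, its centred rank under $P_\theta$. We release the solution $\theta$ of
\begin{equation}\label{eq:idea}
\frac1n\sum_{i=1}^n\psi(x_i,\theta)=Z,\qquad Z\sim\Lap\Big(\frac{4}{n\eps}\Big).
\end{equation}
Ranks are bounded whatever the location and scale of the data, so neither has to be estimated first. The density of the solution is the Laplace density times the slope of the left side of \eqref{eq:idea}, and the only difficulty is to show that one data point cannot change this slope by much. The key observation (Lemma~\ref{lem:slope}) is that every point whose rank is not extreme contributes, up to a constant, the largest slope that any point can contribute. One noisy test confirms that a constant fraction of the points are of this kind.

\subsection{Related Work}

\mypar{Instance Optimality.}
Local rates were tied to two-point tests by \citet{DL91}. For exponential families under local privacy, \citet{DR18} choose a threshold from a first sample and invert a noisy tail probability computed from a second. \citet{MSU22} follow this plan when $\eps$ is small, with a first stage adapted from \citet{KV18}. We also invert tail probabilities, but the data points themselves serve as the thresholds.

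We know of no later proof of the full theorem. \citet{ADHLR24} give instance-optimal mechanisms for much more general problems, up to logarithmic factors. Logarithmic factors also appear in the bounds of \citet{ZZ25} for high-dimensional log-concave exponential families, and in those of \citet{CPA26} for the mean of a subexponential distribution.

\mypar{Estimating Equations.}
Without noise, \eqref{eq:idea} is a probability integral transform estimator, of the kind used by \citet{FTV06} for the Pareto index. Adding noise to an estimating equation and bounding the Jacobian is \emph{objective perturbation} \citep{CMS11,KST12}, where the Jacobian is usually controlled by a regulariser. \citet{CH12} privatise estimating equations with bounded scores through the exponential mechanism.

\mypar{Testing Before Releasing.}
In place of a regulariser we use the propose-test-release method of \citet{DworkLei09}. \citet{RZW23} extend that method beyond additive noise, and \citet{ADT25} privately certify the stability of parametric estimators. Our contribution is to combine these known devices with the rank score, whose slope inequality lets them work in every one-parameter exponential family.

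\section{Local Estimation Rates and Two-Point Tests}\label{sec:rates}

Throughout, $0<\eps\le1$, $0\le\delta\le1$, and
\[
m=\min\{n\eps,\sqrt n\}.
\]
We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and set $\sgn(0)=0$. The distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$. Two datasets in $\R^n$ are \emph{neighbours} if they differ in one entry.

\begin{definition}[\citealp{DMNS06}]
A randomised algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\PP(\mathcal A(X)\in E)\le e^\eps\,\PP(\mathcal A(X')\in E)+\delta$ for all neighbours $X,X'$ and all events $E$. When $\delta=0$ we call it $\eps$-DP.
\end{definition}

Let $\{P_\theta:\theta\in\Phi\}$ be a family indexed by $\Phi\subseteq\R$. The \emph{error} $\err(\theta_0,\mathcal A)$ is the least $r$ such that $|\mathcal A(X)-\theta_0|\le r$ with probability at least $3/4$ when $X\sim P_{\theta_0}^n$. A test \emph{distinguishes} $P$ and $Q$ if, given $n$ samples from either one, it names the right one with probability at least $3/4$. The optimal local rate and the modulus of continuity are
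\begin{align*}
\mathcal E_n^{\rm loc}(\theta_0)&=\sup_{\theta\in\Phi}\ \inf_{\mathcal A\ \eps\text{-DP}}\ \max\{\err(\theta_0,\mathcal A),\err(\theta,\mathcal A)\},\\
\omega_n(\theta_0)&=\sup\{|\theta-\theta_0| : \theta\in\Phi,\ \text{no $\eps$-DP test distinguishes $P_{\theta_0}$ and $P_\theta$}\}.
\end{align*}
They satisfy $\mathcal E_n^{\rm loc}=\omega_n/2$. Indeed, if a private test distinguishes the pair, then reporting its verdict has error zero at both points. Otherwise the best error is $|\theta-\theta_0|/2$: the midpoint attains it, and any better estimator would give a test by rounding to the nearer parameter. We therefore work with $\omega_n$. We also use the total variation modulus
\[
\Jinv(\beta)=\sup\{|\theta-\theta_0|:\theta\in\Phi,\ \TV(P_{\theta_0},P_\theta)\le\beta\}.
\]

\section{Two Bounds for Differentially Private Testing}\label{sec:testing}

Both parts of the next lemma are known. The first is the noisy Scheff\'e test, as in \citet[Lemma 3.2]{MSU22}, and the second uses the coupling argument of \citet{ASZ18}.

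\begin{lemma}\label{lem:test}
Let $P$ and $Q$ be distributions on $\R$.
\begin{enumerate}
\item[(a)] If $\TV(P,Q)>6/m$, then some $\eps$-DP test distinguishes $P$ and $Q$.
\item[(b)] If $n(\eps+\delta)\TV(P,Q)<1/2$ or $n\,\KL(P\|Q)<1/2$, then no $(\eps,\delta)$-DP test does.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $S$ with $Q(S)-P(S)=\TV(P,Q)$, and add $\Lap(1/(n\eps))$ noise to the fraction of the sample in $S$. This statistic is $\eps$-DP and has variance at most $1/(4n)+2/(n\eps)^2\le9/(4m^2)$. It is thus within $3/m$ of its mean with probability at least $3/4$. Compare it with the midpoint of $P(S)$ and $Q(S)$.

(b) To distinguish, the acceptance probabilities under $P^n$ and $Q^n$ must differ by at least $1/2$. By Pinsker's inequality, $\TV\le\sqrt{\KL/2}$, they differ by at most $\sqrt{n\,\KL(P\|Q)/2}$. Also, the acceptance probabilities $p,p'$ on neighbours satisfy $p'\ge e^{-\eps}(p-\delta)\ge p-\eps-\delta$. The two samples can be coupled to disagree in $n\TV(P,Q)$ entries on average, so the difference is at most $n(\eps+\delta)\TV(P,Q)$.
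\end{proof}

\section{One-Parameter Exponential Families: The Local Rate and an Estimator that Achieves It}\label{sec:exp}

Let $\mu$ be a measure on $\R$ that is not concentrated at one point. Put $A(\theta)=\ln\int e^{\theta x}\,d\mu(x)$ and $\Phi=\{\theta:A(\theta)<\infty\}$, and let $P_\theta$ have density $e^{\theta x-A(\theta)}$ with respect to $\mu$. The set $\Phi$ is an interval. We write $\Theta$ for its interior, fix the true parameter $\theta_0\in\Theta$, and use three quantities attached to it.
\begin{itemize}
\item The variance of $P_{\theta_0}$ is $\sigma^2=A''(\theta_0)$.
\item The number $\zeta\ge1$ is any bound on the kurtosis, so $\E_{\theta_0}(Y-A'(\theta_0))^4\le\zeta\sigma^4$.
\item The radius of smoothness $\kappa\in(0,\infty]$ is the largest number such that $|\theta-\theta_0|<\kappa$ implies $\theta\in\Theta$ and $\sigma^2/2\le A''(\theta)\le2\sigma^2$.
\end{itemize}

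\begin{theorem}[The Optimal Local Rate]\label{thm:rate}
For every $\mu$ and $\theta_0\in\Theta$, if $m>48\zeta$ then
\[
\min\Big\{\kappa,\frac1{2m\sigma}\Big\}\le\omega_n(\theta_0)\le\frac{24\sqrt\zeta}{m\sigma}.
\]
\end{theorem}

\begin{theorem}[Uniform Achievability]\label{thm:main}
For every $\mu$, $n$, $\eps$ and $\delta$, the estimator $\Alg$ of Algorithm~\ref{alg} is $(\eps,\delta)$-DP. For every $\theta_0\in\Theta$, if $m\ge480\zeta$ and $n\eps\ge100+40\ln(1/\delta)$, then
\[
\err(\theta_0,\Alg)\le\frac{96\sqrt\zeta}{m\sigma}.
\]
If also $\kappa\ge1/(2m\sigma)$, then $\err(\theta_0,\Alg)\le192\sqrt\zeta\,\omega_n(\theta_0)$.
\end{theorem}

Theorems 4 and 5 of \citet{MSU22} are summaries of formal statements that are given there separately for each privacy regime. Those statements also assume bounded kurtosis, a lower bound on $\kappa$ and a minimum sample size. For achievability they ask that $\kappa\sigma$ be at least a constant, where we need only $1/(2m)$. Appendix~\ref{app} compares the hypotheses one statement at a time.

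\subsection{Basic Facts}

On $\Theta$ one may differentiate under the integral sign \citep[Theorem 2.7.1]{LR05}. Hence $P_\theta$ has mean $A'(\theta)$ and variance $A''(\theta)$, and for bounded measurable $g$ the function $\E_\theta\, g(Y)$ is smooth in $\theta$, with
\begin{equation}\label{eq:deriv}
\partial_\theta\,\E_\theta\, g(Y)=\E_\theta\big[(Y-A'(\theta))\,g(Y)\big].
\end{equation}
Let $d(\theta)=\E_\theta|Y-A'(\theta)|$. The positive and negative parts of $Y-A'(\theta)$ each have mean $d(\theta)/2$.

\begin{lemma}\label{lem:tv}
\begin{enumerate}
\item[(a)] If $|h|<\kappa$, then $\KL(P_{\theta_0}\|P_{\theta_0+h})\le h^2\sigma^2$ and $\TV(P_{\theta_0},P_{\theta_0+h})\le|h|\sigma$.
\item[(b)] If $0\le\beta<1/(8\zeta)$, then $\Jinv(\beta)\le4\sqrt\zeta\,\beta/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The divergence equals $A(\theta_0+h)-A(\theta_0)-hA'(\theta_0)$. Apply Taylor's theorem and then Pinsker's inequality.

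(b) Let $Y\sim P_{\theta_0}$ and $W=Y-A'(\theta_0)$. H\"older's inequality gives $\sigma^2\le(\E|W|)^{2/3}(\E W^4)^{1/3}$, so $d(\theta_0)\ge\sigma/\sqrt\zeta$. Let $\theta_0+h\in\Phi$, with $h>0$ by symmetry. The likelihood ratio is $L=e^{hW}/\E e^{hW}$, which is at most $e^{hW}$ by Jensen's inequality. Put $u=\min\{h,1/(2\sigma\sqrt\zeta)\}$. Since $1-e^{-a}\ge a-a^2/2$ for $a\ge0$,
\[
\TV(P_{\theta_0},P_{\theta_0+h})=\E(1-L)_+\ge\E\big[1-e^{-uW_-}\big]\ge\frac{u\,d(\theta_0)}2-\frac{u^2\sigma^2}2\ge\frac{u\sigma}{4\sqrt\zeta}=\min\Big\{\frac{h\sigma}{4\sqrt\zeta},\frac1{8\zeta}\Big\}.
\]
If the left side is at most $\beta<1/(8\zeta)$, then $h\le4\sqrt\zeta\,\beta/\sigma$.
\end{proof}

\subsection{Characterising the Local Rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemmas~\ref{lem:test}(a) and~\ref{lem:tv}(b) give $\omega_n(\theta_0)\le\Jinv(6/m)\le24\sqrt\zeta/(m\sigma)$. Now let $|h|<\min\{\kappa,1/(2m\sigma)\}$. By Lemma~\ref{lem:tv}(a), the pair $P_{\theta_0},P_{\theta_0+h}$ has $n\eps\,\TV<1/2$ if $m=n\eps$, and $n\,\KL<1/4$ if $m=\sqrt n$. By Lemma~\ref{lem:test}(b), no $\eps$-DP test distinguishes the pair.
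\end{proof}

For $(\eps,\delta)$-DP tests the same argument applies with $\eps+\delta$ in place of $\eps$. So when $\delta\le\eps$, allowing such tests changes the lower bound by at most a factor of two.

\subsection{Uniform Achievability}

For $x\in\R$ and $\theta\in\Theta$, define the \emph{rank score}
\[
\psi(x,\theta)=\E_\theta\sgn(Y-x)\in[-1,1].
\]
For a dataset $X=(x_1,\dots,x_n)$, define
\[
U_X(\theta)=\frac1n\sum_{i=1}^n\psi(x_i,\theta)_+,\qquad
V_X(\theta)=\frac1n\sum_{i=1}^n\psi(x_i,\theta)_-,\qquad
G_X=U_X-V_X,
\]
so that $G_X$ is the average score, and let
\[
s(X)=\sup_{\theta\in\Theta}\,\min\{U_X(\theta),V_X(\theta)\}.
\]
The statistic $s(X)$ is close to $1/2$ when, for some $P_\theta$, half of the data lie far out in each tail. These are the datasets on which the estimator must abstain.

\begin{algorithm}[ht]
\caption{The rank estimator $\Alg$}\label{alg}
\begin{algorithmic}[1]
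\Require Dataset $X\in\R^n$, privacy parameters $\eps,\delta$
\State If $n\eps<100+40\ln(1/\delta)$, \Return $\bot$.
\State Draw $Z_1,Z_2\sim\Lap(4/(n\eps))$ independently.
\State If $s(X)+Z_1>0.3$, \Return $\bot$.
\State \Return $\hat\theta=\sup\{\theta\in\Theta:G_X(\theta)\le Z_2\}$, where $\sup\emptyset=\inf\Theta$.
\end{algorithmic}
\end{algorithm}

We count the outputs $\bot$ and $\pm\infty$ as failures; replacing them by $0$ gives a real-valued estimator with the same guarantees.

\begin{example}
For the family $N(\theta,1)$, the last step solves $\frac1n\sum_i\operatorname{erf}\big((\theta-x_i)/\sqrt2\big)=Z_2$. For the Bernoulli family with mean $p$ and $x\in\{0,1\}$, the score is $p-x$, so the last step is the Laplace mechanism for the sample mean.
\end{example}

The analysis rests on two properties of the score. The first gives privacy and the second gives accuracy. Both hold for every $\mu$, with or without atoms.

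\begin{lemma}[Slope of the Score]\label{lem:slope}
For all $x\in\R$ and $\theta\in\Theta$,
\[
\frac{d(\theta)}2\,\big(1-|\psi(x,\theta)|\big)\le\partial_\theta\psi(x,\theta)\le d(\theta).
\]
\end{lemma}

\begin{proof}
Let $Y\sim P_\theta$ and $W=Y-A'(\theta)$. By \eqref{eq:deriv}, $\partial_\theta\psi=\E[W\sgn(Y-x)]\le d(\theta)$. For the lower bound, suppose $x\ge A'(\theta)$ and put $g=1+\sgn(Y-x)$, which vanishes when $W<0$. Both $W_+$ and $g$ are nondecreasing functions of $Y$, so their covariance is nonnegative. As $\E W=0$,
\[
\partial_\theta\psi=\E[Wg]=\E[W_+g]\ge\E[W_+]\,\E[g]=\frac{d(\theta)}2(1+\psi).
\]
If $x<A'(\theta)$, the same argument with $W_-$ and $g=1-\sgn(Y-x)$ gives $\partial_\theta\psi\ge\frac{d(\theta)}2(1-\psi)$.
\end{proof}

In particular, $U_X$ and $G_X$ are nondecreasing and $V_X$ is nonincreasing. Since $G_X$ is also continuous, for $\theta\in\Theta$ we have
\begin{equation}\label{eq:invert}
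\hat\theta\ge\theta\iff G_X(\theta)\le Z_2,
\end{equation}
and $G_X(\hat\theta)=Z_2$ whenever $\hat\theta\in\Theta$.

\begin{lemma}[Mean of the Score]\label{lem:mean}
Let $Y\sim P_{\theta_0}$ and $\theta\in\Theta$. Then
\[
\E\big[\psi(Y,\theta_0)_\pm\big]\le\tfrac14\qquad\text{and}\qquad\sgn(\theta-\theta_0)\,\E\,\psi(Y,\theta)\ge\TV(P_{\theta_0},P_\theta).
\]
\end{lemma}

\begin{proof}
Write $Y=F^{-1}(\xi)$, where $F$ is the distribution function of $P_{\theta_0}$ and $\xi$ is uniform on $(0,1)$. Given $Y$, the variable $\xi$ is uniform on the possibly degenerate interval $[F(Y-),F(Y)]$. So $\psi(Y,\theta_0)=1-F(Y)-F(Y-)=\E[1-2\xi\mid Y]$, and Jensen's inequality gives $\E[\psi(Y,\theta_0)_\pm]\le\E(1-2\xi)_\pm=1/4$.

Next, let $Y'$ be an independent copy of $Y$, and let $L(y)=e^{(\theta-\theta_0)y-A(\theta)+A(\theta_0)}$ be the likelihood ratio. Exchanging $Y$ and $Y'$ shows that
\[
\E\,\psi(Y,\theta)=\E\big[L(Y')\sgn(Y'-Y)\big]=\tfrac12\E\big[(L(Y')-L(Y))\sgn(Y'-Y)\big].
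\]
As $L$ is monotone, this equals $\sgn(\theta-\theta_0)\cdot\frac12\E|L(Y')-L(Y)|$. By Jensen's inequality, $\frac12\E|L(Y')-L(Y)|\ge\frac12\E|1-L(Y)|=\TV(P_{\theta_0},P_\theta)$.
\end{proof}

\subsubsection{Privacy}

\begin{proposition}\label{prop:priv}
$\Alg$ is $(\eps,\delta)$-DP.
\end{proposition}

\begin{proof}
We may assume $n\eps\ge100+40\ln(1/\delta)$, since otherwise the output is constant. Let $\nu$ be the density of $Z_2$ and let $\pi_X=\PP(s(X)+Z_1\le0.3)$. By \eqref{eq:invert}, the output has density
\[
\pi_X\,\nu(G_X(\theta))\,G_X'(\theta)\qquad\text{on }\Theta.
\]
The remaining outputs $\bot$, $\inf\Theta$ and $\sup\Theta$ have masses $1-\pi_X$, $\pi_X\PP(Z_2\le\inf G_X)$ and $\pi_X\PP(Z_2\ge\sup G_X)$.

Replacing $X$ by a neighbour $X'$ moves $s$ by at most $1/n$, and moves $G$ by at most $2/n$ everywhere. A shift by $1/n$ changes $\nu$ by a factor of at most $e^{\eps/4}$. So the three masses, and the product $\pi_X\,\nu(G_X(\theta))$, each change by a factor of at most $e^{3\eps/4}$.

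It remains to compare the slopes. Let $B=\{\theta\in\Theta:G_X'(\theta)<d(\theta)/20\}$. For $\theta\in\Theta\setminus B$, Lemma~\ref{lem:slope} gives
\[
G_{X'}'(\theta)\ge G_X'(\theta)-\frac{d(\theta)}n\ge\Big(1-\frac{20}n\Big)G_X'(\theta)\ge\Big(1-\frac\eps5\Big)G_X'(\theta)\ge e^{-\eps/4}\,G_X'(\theta),
\]
using $n\eps\ge100$ and $\eps\le1$. Therefore, for every event $E$,
\[
\PP(\Alg(X)\in E)\le e^\eps\,\PP(\Alg(X')\in E)+\PP(\Alg(X)\in B).
\]

Finally, $|Z_1|,|Z_2|\le0.1$ except with probability $2e^{-n\eps/40}\le\delta$. Suppose this holds and $\Alg(X)$ returns some $\theta\in\Theta$. Then $s(X)\le0.4$ and $|G_X(\theta)|\le0.1$, so
\[
\frac1n\sum_{i=1}^n|\psi(x_i,\theta)|=U_X(\theta)+V_X(\theta)=2\min\{U_X(\theta),V_X(\theta)\}+|G_X(\theta)|\le0.9.
\]
Averaging Lemma~\ref{lem:slope} over the data gives $G_X'(\theta)\ge d(\theta)/20$, that is, $\theta\notin B$. Hence $\PP(\Alg(X)\in B)\le\delta$.
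\end{proof}

\subsubsection{Accuracy}

\begin{proposition}\label{prop:acc}
If $m\ge480$ and $n\eps\ge100+40\ln(1/\delta)$, then $\err(\theta_0,\Alg)\le\Jinv(24/m)$ for every $\theta_0\in\Theta$.
\end{proposition}

\begin{proof}
Let $X\sim P_{\theta_0}^n$, and fix any $h>\Jinv(24/m)$. Consider the four variables
\[
U_X(\theta_0)+Z_1,\qquad V_X(\theta_0)+Z_1,\qquad G_X(\theta_0+h)-Z_2,\qquad G_X(\theta_0-h)-Z_2,
\]
omitting either of the last two if its argument is outside $\Theta$. Each has variance at most $1/n+32/(n\eps)^2\le33/m^2$. By Chebyshev's inequality, all are within $24/m$ of their means with probability at least $1-4\cdot33/24^2>3/4$. Assume that they are.

We have $U_X\le U_X(\theta_0)$ to the left of $\theta_0$ and $V_X\le V_X(\theta_0)$ to the right, so $s(X)\le\max\{U_X(\theta_0),V_X(\theta_0)\}$. By Lemma~\ref{lem:mean}, $s(X)+Z_1\le1/4+24/m\le0.3$, and the algorithm returns $\hat\theta$.

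By the same lemma and the choice of $h$, the third variable has mean above $24/m$ and the fourth has mean below $-24/m$. Thus $G_X(\theta_0-h)<Z_2<G_X(\theta_0+h)$, and \eqref{eq:invert} gives $|\hat\theta-\theta_0|\le h$. If $\theta_0+h$ or $\theta_0-h$ is outside $\Theta$, the bound on that side holds because $\inf\Theta\le\hat\theta\le\sup\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Proposition~\ref{prop:priv}. Proposition~\ref{prop:acc} and Lemma~\ref{lem:tv}(b) give $\err(\theta_0,\Alg)\le\Jinv(24/m)\le96\sqrt\zeta/(m\sigma)$. The last claim follows from the lower bound in Theorem~\ref{thm:rate}.
\end{proof}

Proposition~\ref{prop:acc} involves neither $\zeta$ nor $\kappa$. If $\eps\le1/\sqrt n$, then Lemma~\ref{lem:test}(b) shows that its bound is at most $\omega_{\lfloor n/49\rfloor}(\theta_0)$. So in the high privacy regime, under the sample size conditions of that proposition, $\Alg$ is instance optimal up to a constant factor in the sample size with no regularity assumption on the family.

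\appendix

\section{Recovering the Original Statements}\label{app}

We check that Theorems~\ref{thm:rate} and~\ref{thm:main} imply the formal versions of Theorems 4 and 5 of \citet{MSU22}. The numbers in the headings refer to that paper. In the high privacy regime $\eps\le k/\sqrt n$ we put $K=\max\{1,k\}$, so that $n\eps/K\le m\le n\eps$.

\mypar{Achievability (Propositions 4.10 and 4.15).}
Both statements assume kurtosis at most $\zeta$, $\kappa\ge1/(C\sigma)$ and $n\ge\max\{N,c\zeta^2\ln(1/\delta)/\eps\}$, where the constants $N$ and $c$ are to be chosen. The first assumes $\eps=\Omega(\ln n/n)$ and $\eps=O(1/\sqrt n)$, and the second assumes $\eps=\Omega(1/\sqrt n)$. In either case $m\to\infty$, so we can choose $N$ to ensure $m\ge\max\{480\zeta,C\}$. Then $\kappa\ge1/(m\sigma)$, and with $c=80$ we have $n\eps\ge\max\{480,80\ln(1/\delta)\}\ge100+40\ln(1/\delta)$. So all of Theorem~\ref{thm:main} applies. Proposition 4.10 states its bound as a multiple of $\Jinv(1/(n\eps))$. That form follows too, since Lemma~\ref{lem:tv}(a) gives $\Jinv(1/(n\eps))\ge1/(n\eps\sigma)\ge1/(Km\sigma)$.

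\mypar{The Rate in the Low Privacy Regime (Proposition 4.13 and Corollary 4.14).}
The hypotheses include kurtosis at most $\zeta$, $\eps\ge k/\sqrt n$, $n\ge N$ and $\kappa\ge C_2/(\sigma\sqrt n)$, where $k$, $N$ and $C_2$ are to be chosen. Take $k=1$, $N>(48\zeta)^2$ and $C_2=24\sqrt\zeta$. Then $m=\sqrt n$, and Theorem~\ref{thm:rate} gives $1/(2\sigma\sqrt n)\le\omega_n(\theta_0)\le C_2/(\sigma\sqrt n)$.

\mypar{The Rate in the High Privacy Regime (Corollary 4.9).}
Here $k$ is given and $C_3$ is to be chosen. With $\beta=C_3/(n\eps)$, the hypotheses are kurtosis at most $\zeta$, $\beta\le9/(128\zeta)$ and $\kappa\ge\Jinv(\beta)$. Take $C_3=4K$. Then $m\ge512\zeta/9>48\zeta$ and $\beta\ge4/m$. Theorem~\ref{thm:rate} gives the claimed order $1/(n\eps\sigma)$ once we know that $\kappa\ge1/(2m\sigma)$.

Suppose instead that $\kappa<1/(2m\sigma)$. If $\Phi$ extends beyond $[\theta_0-\kappa,\theta_0+\kappa]$, then an endpoint of this interval lies in $\Theta$. The function $\TV(P_{\theta_0},P_\theta)$ is continuous in $\theta$ there, and by Lemma~\ref{lem:tv}(a) its value is at most $\kappa\sigma<\beta$. This gives $\Jinv(\beta)>\kappa$, a contradiction.

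What remains is the degenerate case in which all of $\Phi$ lies within $\kappa<1/(2m\sigma)$ of $\theta_0$. There Theorem~\ref{thm:rate} gives the exact value $\omega_n(\theta_0)=\kappa$. The original corollary tacitly excludes this case, since the proof of its Lemma 4.8 selects a parameter at a prescribed total variation distance from $\theta_0$. The exclusion is necessary. For any $r>0$, add to the standard Gaussian measure a small enough multiple of $e^{-r|x|}(1+|x|)^{-4}\,dx$. Then $\Phi=[-r,r]$, and at $\theta_0=0$ the variance is close to $1$ and the kurtosis is close to $3$, while $\omega_n(0)\le\kappa=r$ is as small as we please.

\end{document}
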